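# Entropy Limits on the Minimum Inter-Event Time of Event-Triggered Co-Design Based on Difference-Algebraic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the minimum inter-event time $\tau$ that can be certified by the Lyapunov inequality behind the co-design of Casas et al. (2026), with the internal trigger variable initialized at zero. Let the plant have $m$ inputs and a linearization $A$ with topological entropy $h>0$, and assume that the input does not enter the algebraic equation at the origin. Then, for every state dimension, representation, gain and weight, a static trigger satisfies $\tau<(m+1)(6m/h+1)$ and the sharp bound $|\det A|^{\tau-1}<2^m$. A dynamic trigger satisfies $h(\tau-1)\le m\log_2(6\tau)$, and a family of plants attains this bound asymptotically as $m/h\to\infty$. For the example of Casas et al., the optimal values are exactly 4 and 6. The assumption on the input is essential. For a class of plants containing that example, $m$ redundant algebraic variables allow the same design conditions to deliver arbitrarily large $\tau$. All constructions use a sufficiently small domain of validity.

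## 1. Introduction

Event-triggered control saves network resources by sending a measurement only when an event-triggering mechanism (ETM) requests it. The basic guarantee of such a design is its minimum inter-event time. A static ETM compares the sampling error with the current state (Tabuada, 2007). A dynamic ETM accumulates this comparison in an internal variable, which cannot shorten the minimum inter-event time (Girard, 2015).

Co-design methods choose the gain and the ETM together, usually through linear matrix inequalities (LMIs). Casas et al. (2026) do so for discrete-time rational systems in a difference-algebraic representation (DAR), and they let both the controller and the ETM use the algebraic variables. Like Luo et al. (2026), they minimize a trace as a surrogate for lengthening the minimum inter-event time. This leaves open how long that time can be over all feasible designs.

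Known limitations concern other quantities. The data-rate theorem (Nair and Evans, 2004) and its event-triggered versions (Tallapragada and Cortés, 2016; Khojasteh et al., 2020) count bits, so they do not restrict unquantized transmissions. Elia and Mitter (2001) and Fu and Xie (2005) show that entropy determines the largest relative error that single-input quadratic stabilization tolerates. This is the closest earlier result, but it limits the threshold rather than the time taken to reach it. Antunes and Hespanha (2023) bound the transmission rate under an $\ell_2$-gain requirement, and Gleizer and Mazo (2021) compute the sampling performance of a fixed design. To the author's knowledge, entropy bounds on the inter-event time that hold for all gains and weights are not available.

This paper provides: (I) such bounds for static and dynamic ETMs, when the input is absent from the algebraic equation at the origin; (II) local constructions showing that the static bound has the right order for each fixed number of inputs, and that the dynamic bound has the right leading constant; (III) a change of DAR that removes both limits locally for a class of plants.

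Section 2 states the problem, and Section 3 contains the bounds and constructions. Section 4 solves the example of Casas et al. exactly. Section 5 concludes.

**Notation.** For $P\succ0$, $\|x\|_P^2=x^\top Px$. A matrix is Schur if its eigenvalues lie in the open unit disc. Singular values $\sigma_i$ are listed in decreasing order, and $\mathbf e_i$ is the $i$-th coordinate vector.

## 2. Problem formulation

Consider a plant with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$, given by the DAR

$$
\begin{aligned}
x_+&=A_1(x)x+A_2(x)\pi+A_3(x)u,\\
0&=\Omega_1(x)x+\Omega_2(x)\pi+\Omega_3(x)u .
\end{aligned}\tag{1}
$$

The matrices are affine in $x$, and $\Omega_2(x)$ is invertible on a polytope $\mathcal D_x$ with the origin in its interior. Let $(A,B)$ be the linearization of the plant at the origin. Its entropy, in bits per step, is

$$
h=\sum_{a\in\operatorname{spec}A}\log_2\max\{1,|a|\},
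$$

with eigenvalues counted by multiplicity. We assume $h>0$ throughout.

Let $\hat x,\hat\pi$ be the last transmitted values, and put $e=\hat x-x$, $\delta=\hat\pi-\pi$ and $\zeta=(x,\pi,e,\delta)$. The controller and trigger function of Casas et al. are

$$
\begin{aligned}
u&=K(\hat x)\hat x+L(\hat x)\hat\pi,\\
\Gamma&=x^\top Q_xx+\pi^\top Q_\pi\pi-e^\top Q_ee-\delta^\top Q_\delta\delta-\xi(\zeta).
\end{aligned}\tag{2}
$$

The gains are polynomial in $\hat x$. The term $\xi$ compensates for asynchronous scheduling, and we use only that $\xi(\zeta)=O(\|\zeta\|^3)$.

The first transmission is at $k_0=0$. At later steps, $\Gamma_k$ is tested with the held values. The static ETM transmits when $\Gamma_k<0$. The dynamic ETM transmits when $\eta_k+\theta\Gamma_k<0$, where

$$
\eta_{k+1}=(1-\lambda)\eta_k+\Gamma_k,\qquad 0<\lambda<1,\quad \theta\ge 1/(1-\lambda).
$$

With $v=K(0)(x+e)+L(0)(\pi+\delta)$, define the quadratic form

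$$
\begin{aligned}
\Psi(\zeta)={}&\|A_1(0)x+A_2(0)\pi+A_3(0)v\|_P^2-\|x\|_P^2\\
&+2\pi^\top Z\big(\Omega_1(0)x+\Omega_2(0)\pi+\Omega_3(0)v\big)\\
&+x^\top Q_xx+\pi^\top Q_\pi\pi-e^\top Q_ee-\delta^\top Q_\delta\delta .
\end{aligned}
$$

A design is **certified** if $P,Q_x,Q_e\succ0$, $Q_\pi,Q_\delta\succeq0$, and $\Psi(\zeta)<0$ whenever $(x,e)\ne0$. The proofs of Theorem 1 and Corollary 1 of Casas et al. rest on this inequality, with the matrices evaluated at each point of $\mathcal D_x$. Our upper bounds need it only at the origin, so no better polytopic relaxation can evade them.

Our constructions meet a stronger requirement. An **LMI design** is a certified design with constant $K$, $L=0$, $Q_\pi,Q_\delta\succ0$ and invertible $Z$ such that, for some box $\mathcal D_x$:

- $\Psi$ remains negative definite when the DAR matrices are replaced by any vertex of their polytopic model;
- the ellipsoid $\{\|x\|_P\le1\}$ lies in $\mathcal D_x$.

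By congruence and Schur complements, such a design solves the LMIs of their Theorem 1.

Let $k_1(x_0)$ be the next transmission time after $k_0$, from the initial state $x_0$ with $\eta_0=0$. The problem is to determine how large

$$
\tau=\liminf_{x_0\to0,\ x_0\neq0}k_1(x_0)
$$

can be.

**Remark 1.** A larger value of $\eta$ at an event can only postpone the next event. Thus $\tau$ is the minimum inter-event time near the origin, and no guarantee valid on the whole estimated region of attraction can exceed it. It is a worst-case quantity. We make no claim about average transmission rates.

## 3. Main results

We first reduce the problem to the linearization. We then prove the static and dynamic bounds, and finally give the constructions. For a constant gain $K$, write

$$
F=A+BK,\qquad X_t=\sum_{s=0}^{t-1}A^sB,\qquad M_t=A^t+X_tK .
$$

Thus $M_tx_0$ is the state of the linearization after $u=Kx_0$ has been held for $t$ steps.

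### 3.1 Reduction to the linearized system

**Lemma 1.** Let $\Omega_3(0)=0$, and let a certified design have $\tau\ge N$. There are a constant gain $K$ and matrices $Q,R\succ0$ such that

$$
\|Fx+BKe\|_P^2+\|x\|_Q^2<\|x\|_P^2+\|e\|_R^2,\qquad (x,e)\ne0.\tag{3}
$$

Moreover, for all $x$ and $0\le t<N$,

$$
\|x-M_tx\|_R\le\|M_tx\|_Q\qquad\text{(static ETM)},\tag{4}
$$

$$
\sum_{s=0}^t\|x-M_sx\|_R^2\le\sum_{s=0}^t\|M_sx\|_Q^2\qquad\text{(dynamic ETM)}.\tag{5}
$$

*Proof.* Put $\Pi=-\Omega_2(0)^{-1}\Omega_1(0)$. Then $\pi=\Pi x+O(\|x\|^2+\|x\|\|u\|)$, so $A=A_1(0)+A_2(0)\Pi$ and $B=A_3(0)$. Set

$$
K=K(0)+L(0)\Pi,\qquad Q=Q_x+\Pi^\top Q_\pi\Pi,\qquad R=Q_e+\Pi^\top Q_\delta\Pi .
$$

Substituting $\pi=\Pi x$ and $\delta=\Pi e$ in $\Psi$ gives (3).

For small $x_0$, the first input is $Kx_0+O(\|x_0\|^2)$, and it is held at least until time $N$. Hence, for $t<N$,

$$
\Gamma_t=\|M_tx_0\|_Q^2-\|x_0-M_tx_0\|_R^2+O(\|x_0\|^3).
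$$

In the static case $\Gamma_t\ge0$. In the dynamic case $\eta_1=\Gamma_0\ge0$, and the absence of an event gives $\eta_{t+1}\ge(1-\lambda-1/\theta)\eta_t\ge0$. Therefore

$$
\sum_{s\le t}\Gamma_s=\eta_{t+1}+\lambda\sum_{s\le t}\eta_s\ge0 .
$$

Letting $x_0\to0$ along rays proves (4) and (5). ∎

The following setting is used in both bounds. Give $\mathcal U=\operatorname{range}K$, of dimension at most $m$, the Euclidean norm $|w|=\min\{\|e\|_R:Ke=w\}$. Operator norms refer to $\|\cdot\|_P$ on states and $|\cdot|$ on $\mathcal U$. By (3),

$$
\|Fx+Bw\|_P^2+\|x\|_Q^2<\|x\|_P^2+|w|^2,\qquad 0\neq(x,w)\in\mathbb R^n\times\mathcal U.\tag{6}
$$

In particular, $F$ is Schur and $\|x\|_Q\le\|x\|_P$. Put $G=(I-F)^{-1}B$. Taking $x=Gw$ in (6) gives

$$
\|Gw\|_Q<|w|,\qquad w\ne0.\tag{7}
$$

While $u$ is held, the state and the input error $w=u-Kx$ evolve by

$$
\mathcal H(x,w)=\big(x_+,\ w+K(x-x_+)\big),\qquad x_+=Fx+Bw .
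$$

Every point $(Gw,w)$ is fixed by $\mathcal H$. With $E_t=K(I-M_t)$, it follows that

$$
\mathcal H^t=\begin{bmatrix}M_t&X_t\\E_t&Y_t\end{bmatrix},\qquad X_t=G-M_tG,\qquad Y_t=I-E_tG .\tag{8}
$$

Note that $|E_tx|\le\|x-M_tx\|_R$.

For a map $T$ on a Euclidean space, let $\mu(T)=\prod_i\max\{1,\sigma_i(T)\}$. We use three standard facts (Horn and Johnson, 1991, Chapter 3):

- $\mu(ST)\le\mu(S)\mu(T)$.
- The product of the eigenvalue moduli of $T$ that exceed one is at most $\mu(T)$.
- If $T$ has norm at most $c$ on a subspace of codimension at most $j$, then $\sigma_i(T)\le c$ for $i>j$.

In the coordinates $(x,u)$, the map $\mathcal H$ is block triangular with diagonal blocks $A$ and $I$. Thus, in every Euclidean norm on $\mathbb R^n\times\mathcal U$,

$$
2^{ht}\le\mu(\mathcal H^t).\tag{9}
$$

### 3.2 Static ETM

**Theorem 1.** Let $\Omega_3(0)=0$. For every certified design with the static ETM, $\tau$ is finite and

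$$
|\det A|^{\tau-1}<2^m,\qquad h\left\lfloor\frac{\tau}{m+1}\right\rfloor<6m .\tag{10}
$$

*Proof.* It suffices to prove both inequalities with $\tau$ replaced by any positive integer $N\le\tau$.

*Step 1: the determinant bound.* Let $t<N$. By (4), $M_t$ is invertible, and $\Delta_t=E_tM_t^{-1}$ satisfies $|\Delta_tx|\le\|x\|_Q$. Applying (6) at $(M_tx,E_tx)$ gives

$$
\|M_{t+1}x\|_P\le\|M_tx\|_P .\tag{11}
$$

Put $W_t=I-\Delta_tG$. By (7), $\|W_t\|<2$. By (8),

$$
\mathcal H^t=\begin{bmatrix}I&0\\\Delta_t&I\end{bmatrix}\begin{bmatrix}M_t&X_t\\0&W_t\end{bmatrix}.\tag{12}
$$

Hence $|\det A|^t=|\det M_t|\,|\det W_t|<2^m$, which is the first inequality.

*Step 2: the coupling between the two factors.* Let $r=\lfloor N/(m+1)\rfloor$. We may assume $r\ge1$, and we write $\Delta=\Delta_r$ and $W=W_r$. For $0\le s\le N-r$, the first block row of $\mathcal H^{s+r}=\mathcal H^s\mathcal H^r$ gives

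$$
T_s:=M_s+X_s\Delta=M_{s+r}M_r^{-1},\qquad X_sW=X_{s+r}-T_sX_r .
$$

By (11), both $T_s$ and $M_s$ have norm at most one. Thus $\|X_s\Delta\|\le2$. The second identity gives

$$
\|X_sW^{i+1}\Delta\|\le\|X_{s+r}W^i\Delta\|+\|X_rW^i\Delta\| .
$$

By induction, $\|X_sW^i\Delta\|\le2^{i+1}$ whenever $s\ge r$ and $s+(i+1)r\le N$. In particular, $J_i=X_rW^i\Delta$ satisfies $\|J_i\|\le2^{i+1}$ for $i<m$.

*Step 3: all powers of $W$.* Let $q(z)=\det(I-zW)$. The coefficients of $q$ and $1/q$ are bounded in modulus by those of $(1+2z)^m$ and $(1-2z)^{-m}$, respectively. The series

$$
q(z)\sum_{i\ge0}J_iz^i=X_r\operatorname{adj}(I-zW)\Delta
$$

is a polynomial of degree less than $m$, so its coefficients involve only $J_0,\dots,J_{m-1}$. Their norms are therefore bounded by the coefficients of $2(1+2z)^m/(1-2z)$.

After division by $q$, we find that $\|J_i\|$ is at most the $i$-th coefficient of $2(1+2z)^m(1-2z)^{-m-1}$. Evaluating this series at $z=1/4$ gives $\|J_i\|\le4\cdot3^m4^i$. Using this for $i\ge m$ and Step 2 for $i<m$, we obtain

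$$
\|J_i\|\le4\cdot12^i,\qquad i\ge0 .
$$

*Step 4: a new norm.* Since $\|W\|<2$, the formula

$$
|w|_*^2=\frac1{169}\Big(|w|^2+\sum_{i\ge0}169^{-i}\|X_rW^iw\|_P^2\Big)
$$

defines a Euclidean norm on $\mathcal U$. It satisfies $|Ww|_*\le13|w|_*$ and $\|X_rw\|_P\le13|w|_*$. By Step 3,

$$
|\Delta x|_*^2\le\frac1{169}\Big(1+\frac{16}{1-144/169}\Big)\|x\|_P^2\le\|x\|_P^2 .
$$

Consider (12) at $t=r$, with the squared norm $\|x\|_P^2+|w|_*^2$. The first factor has norm at most 2 and is the identity on $\{\Delta x=0\}$. The second has norm at most $\sqrt{1+2\cdot169}<19$ and is nonexpansive on $\{w=0\}$. Both subspaces have codimension at most $m$. By (9), $2^{hr}\le2^m19^m<2^{6m}$. ∎

**Remark 2.** Step 1 adapts the volume argument of data-rate theorems. It says that each transmission offsets at most about one bit of volume growth per input, although the transmitted state is exact. Steps 2–4 show that stable modes, which can make $|\det A|$ small, do not change the order $1/h$.

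### 3.3 Dynamic ETM

Under a dynamic ETM, $\|x\|_P$ may increase between events, so (11) fails. The cost is a logarithmic factor.

**Theorem 2.** Let $\Omega_3(0)=0$. For every certified design with the dynamic ETM, and all admissible $\theta$ and $\lambda$, $\tau$ is finite and

$$
h(\tau-1)\le m\log_2(6\tau).\tag{13}
$$

*Proof.* Fix a positive integer $N\le\tau$, and let $t<N$. For a trajectory $(x_s,w_s)$ of $\mathcal H$, put

$$
\alpha_t^2=\sum_{s=0}^t|w_s|^2,\qquad b_t^2=\sum_{s=0}^t\|x_s\|_Q^2,\qquad D_t=\alpha_t^2-b_t^2,
$$

with all three equal to zero at $t=-1$. Summing (6), and then using $\|x_t\|_Q\le\|x_t\|_P$, gives

$$
\|x_t\|_P^2\le\|x_0\|_P^2+D_{t-1},\qquad |w_t|^2\le\|x_0\|_P^2+D_t .\tag{14}
$$

If $w_0=0$, then $D_t\le0$ by (5). Hence $\|M_t\|\le1$ and $\|E_t\|\le1$.

Now let $x_0=0$ and $|w_0|=1$. The sequence $(x_s-Gw_0,\ w_s-w_0)$ is a trajectory with zero initial error, so (5) applies to it. By (7) and the triangle inequality,

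$$
\alpha_t\le b_t+2\sqrt N .
$$

The first inequality in (14) gives $b_t\le\alpha_{t-1}$. It follows that $b_t\le\alpha_t\le2N^{3/2}$, and so

$$
D_t=(\alpha_t-b_t)(\alpha_t+b_t)\le8N^2 .
$$

By (14), $\|X_t\|^2\le8N^2$ and $\|Y_t\|^2\le8N^2$.

Therefore $\mathcal H^t$ has norm at most $\sqrt{18}\,N$. Its norm is at most $\sqrt2$ on $\{w=0\}$, which has codimension at most $m$. Its norm is at most 1 on $\{w=0,\ E_tx=0\}$, which has codimension at most $2m$. Hence $\mu(\mathcal H^t)\le(6N)^m$.

Taking $t=N-1$ in (9) gives $h(N-1)\le m\log_2(6N)$. This fails for large $N$, so $\tau$ is finite and (13) holds. ∎

### 3.4 Constructions

The next lemma turns a design for the linearization into an LMI design. It allows the DAR to be extended by the redundant equation

$$
0=Cx-\pi'+Du,\tag{15}
$$

which leaves the plant unchanged. The case in which $C$, $D$ and $\pi'$ are absent is included.

**Lemma 2.** Let $\Omega_1(0)=0$ and $\Omega_3(0)=0$ in (1). Suppose that $K,C,D$ and $P,Q\succ0$ satisfy, for all $x$ and $u$,

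$$
g(x,u):=\|x\|_Q^2+\|Cx+Du\|^2-\|u-Kx\|^2\le\|x\|_P^2-\|Ax+Bu\|_P^2 .\tag{16}
$$

Put $g_t(x_0)=g(M_tx_0,Kx_0)$. If $g_t$ is positive definite for all $0\le t<N$, then the DAR extended by (15) has a static LMI design with $\tau\ge N$. If $g_0+\dots+g_t$ is positive definite for all $0\le t<N$, it has a dynamic one.

*Proof.* Take $L=0$ and

$$
Q_x=Q-\varepsilon I,\quad Q_e=K^\top K+\varepsilon I,\quad Q_\pi=I,\quad Q_\delta=\varepsilon I,\quad Z=\operatorname{diag}\big(-\kappa\,\Omega_2(0)^{-1},\,I\big).
$$

On the subspace where the original vector $\pi$ vanishes, (16) gives

$$
\Psi\le-\varepsilon(\|x\|^2+\|e\|^2+\|\delta\|^2)-\|\pi'-Cx-Dv\|^2 .
$$

This is negative definite on that subspace. Since $\kappa$ enters $\Psi$ only through $-2\kappa\|\pi\|^2$, the whole form is negative definite for large $\kappa$.

By continuity, it remains so at the vertices of the polytopic model when $\mathcal D_x$ is small. Multiplying $P$, $Z$ and the four weights by a large constant places the ellipsoid inside $\mathcal D_x$ without changing the events.

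While the first input is held, $\Gamma_t=g_t(x_0)+O(\varepsilon\|x_0\|^2)+O(\|x_0\|^3)$. A small $\varepsilon$ settles the static case. In the dynamic case,

$$
\eta_t+\theta\Gamma_t=\sum_{s<t}(1-\lambda)^{t-1-s}\Gamma_s+\theta\Gamma_t ,
$$

so it suffices to take, in addition, $\lambda$ small and $\theta=1/(1-2\lambda)$. ∎

Both constructions below use a slow feedback. For the scalar system $y_+=ay+u$ with $a>1$, take $K=-(a-1+\beta)$, where $0<\beta<1$. With $w=u-Ky$, direct expansion gives

$$
\beta y^2+w^2-\beta y_+^2=(1-\beta)(w-\beta y)^2+\beta^2y^2 .\tag{17}
$$

Holding $u=Ky_0$ gives

$$
y_t=(1-\beta s_t)y_0,\qquad w_t=K\beta s_ty_0,\qquad s_t=\frac{a^t-1}{a-1}.\tag{18}
$$

**Theorem 3.** Let $0<h\le m$ and $a=2^{h/m}$. Suppose that $\Omega_1(0)=0$, $\Omega_3(0)=0$, and the linearization consists of $m$ decoupled copies of

$$
y_+=ay+u,\qquad \bar y_+=u .
$$

Then, without extending the DAR, there is a dynamic LMI design with

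$$
\tau\ge\frac mh\log_2\frac{2m}h .
$$

*Proof.* It suffices to treat one copy, with $x=(y,\bar y)$, and take direct sums. Apply the slow feedback to $y$. The linear map $(y,w)\mapsto x_+$ is invertible. We may therefore define $Q\succ0$ by requiring $\|x_+\|_Q^2$ to equal the right side of (17).

Put $\|x\|_P^2=\beta y^2+\|x\|_Q^2$. By (17), $\|x_+\|_P^2=\beta y^2+w^2$, so (16) holds with equality, with $C$ and $D$ absent. The partial sums telescope, and (18) gives

$$
\sum_{s=0}^tg_s(x_0)=\|x_0\|_Q^2+\beta^2s_t\big(2-(\beta+K^2)s_t\big)y_0^2 .
$$

As $\beta\to0$, we have $(\beta+K^2)s_t\to(a-1)(a^t-1)$. Let $N$ be the least integer with $(a-1)(a^N-1)\ge2$. For small $\beta$, the sums are positive definite for all $t<N$, and Lemma 2 gives $\tau\ge N$. Finally, $a-1\le h/m$, so $a^N>2m/h$. ∎

**Theorem 4.** Let $\Omega_1(0)=0$ and $\Omega_3(0)=0$. Suppose that, in some state coordinates,

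$$
A=\operatorname{diag}(a_1,\dots,a_m,A_s),\qquad B=\begin{bmatrix}I\\B_s\end{bmatrix},
$$

where every $a_i>1$, and $A_s$ is either Schur and invertible or absent.

(i) Without extending the DAR, there is a static LMI design with $\tau\ge\lceil1/\log_2\max_ia_i\rceil$.

(ii) For every $N$, there is an extension (15) with $\pi'\in\mathbb R^m$ that has a static LMI design with $\tau\ge N$.

*Proof.* Write $x=(y,\bar y)$ according to the blocks of $A$, and apply the slow feedback to each component of $y$. Let $P_s\succ0$ solve $P_s-A_s^\top P_sA_s=2I$, and set

$$
\|x\|_P^2=\beta\|y\|^2+\nu\|\bar y\|_{P_s}^2,\qquad S(x,w)=\|x\|_P^2+\|w\|^2-\|x_+\|_P^2 .
$$

We use the following standard fact twice. If a quadratic form $S_0$ is positive semidefinite and $S_1$ is positive definite on its kernel, then $S_0+\nu S_1$ is positive definite for small $\nu>0$.

Let $\|x\|_Q^2=(1-\beta)\beta^2\|y\|^2+\nu\|\bar y\|^2$. At $\nu=0$, (17) shows that $S-\|x\|_Q^2$ is positive definite in $(y,w)$. On $\{y=0,\ w=0\}$, its coefficient of $\nu$ is $\|\bar y\|^2$. Hence, for each $\beta$, the form $S-\|x\|_Q^2$ is positive definite for small $\nu$.

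(i) This proves (16) with $C$ and $D$ absent. By (18), as $\beta\to0$,

$$
g_t(x_0)=\beta^2\sum_{i=1}^m\big(1-(a_i^t-1)^2+O(\beta)\big)y_{0,i}^2+\nu\|\bar y_t\|^2 .
$$

When $y_0=0$, we have $\bar y_t=A_s^t\bar y_0$. Thus, for small $\beta$, the form $g_t$ is positive definite for every $t$ with $\max_ia_i^t<2$. Lemma 2 proves (i).

(ii) Choose $\beta$ so that $\beta s_N<1$ for every $a_i$. Since $S$ is positive definite, completing the square in $w=u-Kx$ gives

$$
S=\|x\|_{Q'}^2+\|Cx+Du\|^2,\qquad Q'\succ0,\quad D\in\mathbb R^{m\times m}.
$$

With $Q'$ in place of $Q$, (16) holds with equality, and

$$
g_t(x_0)=\|M_tx_0\|_P^2-\|M_{t+1}x_0\|_P^2 .
$$

For $t<N$, (18) shows that the part of $g_t$ independent of $\nu$ is positive definite in $y_0$. On $\{y_0=0\}$, its coefficient of $\nu$ is $2\|A_s^t\bar y_0\|^2$. Hence $g_t$ is positive definite for small $\nu$, and Lemma 2 proves (ii). ∎

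**Remark 3.** Triggering on the decrease of a Lyapunov function is a known idea; see Heemels et al. (2013). Part (ii) shows that the term $\pi^\top Q_\pi\pi$ in (2) can reproduce it within the unchanged LMIs, once $\pi$ contains the input to first order. The domain $\mathcal D_x$ may shrink as $N$ grows.

**Corollary 1.** Let $\tau_{\rm s}(m,h)$ and $\tau_{\rm d}(m,h)$ be the largest values of $\tau$ for static and dynamic ETMs, over all plants with $m$ inputs and entropy $h$, all DARs with $\Omega_3(0)=0$, and all certified designs. Then

$$
\frac mh\le\tau_{\rm s}(m,h)<(m+1)\Big(\frac{6m}h+1\Big),
$$

$$
\tau_{\rm d}(m,h)=(1+o(1))\,\frac mh\log_2\frac mh\qquad\text{as } m/h\to\infty .
$$

Moreover, the determinant bound in (10) gives the exact static optimum $\lceil m/h\rceil$ for the plant $x_+=2^{h/m}x+u$ with $n=m$.

*Proof.* A linear plant has the DAR with algebraic equation $0=-\pi$, so Theorems 3 and 4(i) give the lower bounds. Theorem 1 gives both static upper bounds. For the dynamic one, put $\ell=m/h$. The function $(N-1)/\log_2(6N)$ is increasing. For each fixed $\varepsilon>0$ and large $\ell$, it exceeds $\ell$ at $N=(1+\varepsilon)\ell\log_2\ell$. Now apply (13). ∎

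## 4. Numerical results

The example of Casas et al. is

$$
\begin{aligned}
x_{(1)+}&=x_{(1)}+0.1x_{(2)},\\
x_{(2)+}&=x_{(2)}+0.1\big(x_{(1)}+x_{(1)}^3+2x_{(2)}+8x_{(2)}^3+u\big),
\end{aligned}
$$

with $\pi=(x_{(1)}^2,x_{(2)}^2)$. Their DAR has $\Omega_1(0)=0$ and $\Omega_3=0$, and

$$
A=\begin{bmatrix}1&0.1\\0.1&1.2\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix}.
$$

**Proposition 1.** For this plant, over all DARs with $\Omega_3(0)=0$ and all certified designs, the largest $\tau$ is 4 for the static ETM and 6 for the dynamic ETM. Both values are attained by LMI designs for the original DAR on a small box. With one additional variable (15), static LMI designs on small boxes have arbitrarily large $\tau$.

*Proof.* Since $\det A=1.19$ and $1.19^4>2$, Theorem 1 gives $\tau\le4$ for the static ETM. The pair $(A,B)$ is controllable, with eigenvalues $1.1\pm\sqrt{0.02}$, and $(1.1+\sqrt{0.02})^3<2$. Theorem 4 gives a design with $\tau=4$ and also the last assertion.

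For the dynamic ETM, write $K=-[\,1+d\quad 2+c\,]$. If $F$ is Schur, then $\det(I-F)>0$ and $\operatorname{tr}F<2$, so $c,d>0$. The recursion $X_{t+1}=AX_t+B$ gives these exact values of $X_t=(p_t,q_t)^\top$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $p_t$ | 0 | 0 | 0.01 | 0.032 | 0.0685 | 0.12262 | 0.198249 |
| $q_t$ | 0 | 0.1 | 0.22 | 0.365 | 0.5412 | 0.75629 | 1.01981 |

*Upper bound.* Suppose $\tau\ge7$. Scale $P,Q,R$ in Lemma 1 so that $|w|$ is the absolute value. Since $Gd=\mathbf e_1$, (7) gives $\|\mathbf e_1\|_Q\le d$.

The row vector $\phi=\mathbf e_2^\top Q/\|\mathbf e_2\|_Q$ satisfies $|\phi x|\le\|x\|_Q$. By (6), $F+B\phi$ is Schur. Its trace is $2-0.1c+0.1\|\mathbf e_2\|_Q$, so $\|\mathbf e_2\|_Q\le c$.

Put $r_t=p_t+2q_t$. Since $M_t\mathbf e_1=\mathbf e_1-dX_t$,

$$
|E_t\mathbf e_1|=d(r_t+dp_t+cq_t),\qquad \|M_t\mathbf e_1\|_Q\le d(1+dp_t+cq_t).
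$$

Inequality (5) therefore requires

$$
\sum_{t=0}^6(r_t^2-1)+2d\sum_{t=0}^6(r_t-1)p_t+2c\sum_{t=0}^6(r_t-1)q_t\le0 .
$$

The three sums exceed $2.8$, $0.3$ and $1.5$, respectively. This is a contradiction.

*Attainment.* Take $c=1/4$, $0<\gamma<1$, and

$$
\|x\|_Q^2=\gamma\Big(d^2x_{(1)}^2-\tfrac25d\,x_{(1)}x_{(2)}+\tfrac1{16}x_{(2)}^2\Big).
$$

Put $\bar d=d/100$. The characteristic polynomial of $F$ is $(z-1)^2+(z-1)/40+\bar d$, so $F$ is Schur for small $d>0$. For $|z|=1$ and $\omega=|z-1|^2$,

$$
\|(zI-F)^{-1}B\|_Q^2=\gamma\,\frac{\bar d^2+\big(\frac1{1600}+\frac{\bar d}{50}\big)\omega}{\bar d^2+\big(\frac1{1600}-\frac{81\bar d}{40}\big)\omega+\big(\frac{39}{40}+\bar d\big)\omega^2}.
$$

For fixed $\gamma$ and small $d$, comparing coefficients shows that this is less than one on the unit circle. The bounded real lemma (de Souza and Xie, 1992) states that, for Schur $F$, this property yields a matrix $P\succ0$ satisfying (6). Hence (16) holds with $C$ and $D$ absent.

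Use the coordinates $\chi_1=dx_{(1)}+x_{(2)}/4$ and $\chi_2=x_{(2)}$ for the initial state. Then

$$
M_tx_0-x_0=\begin{bmatrix}q_t-2p_t&p_t\\p_t&q_t\end{bmatrix}\begin{bmatrix}\chi_2\\-\chi_1\end{bmatrix}.
$$

As $(\gamma,d)\to(1,0)$, the form $g_t$ tends to $l_1^2-\frac25l_1l_2+\frac1{16}l_2^2-l_3^2$, where

$$
l_1=\chi_1-\tfrac14\chi_2,\qquad l_2=(1+p_t)\chi_2-q_t\chi_1,\qquad l_3=\big(q_t+\tfrac14p_t\big)\chi_2-\big(p_t+\tfrac94q_t\big)\chi_1 .
$$

The limiting partial sums $g_0+\dots+g_t=\chi^\top\Sigma\chi$ have the following entries, to three decimals.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Sigma_{11}$ | 1.000 | 1.990 | 2.826 | 3.252 | 2.833 | 0.843 |
| $\Sigma_{12}$ | −0.450 | −0.889 | −1.253 | −1.433 | −1.242 | −0.372 |
| $\Sigma_{22}$ | 0.225 | 0.440 | 0.618 | 0.711 | 0.640 | 0.274 |

Every determinant exceeds $0.02$, so all six matrices are positive definite. Choose $\gamma$ close to one, and then $d$ small. Lemma 2 gives $\tau\ge6$. ∎

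## 5. Conclusion

When the input is absent from the algebraic equation at the origin, the entropy of the plant limits the minimum inter-event time that the co-design of Casas et al. can certify. For fixed $m$ and small $h$, the best static value has order $1/h$, and the best dynamic value is asymptotic to $(m/h)\log_2(m/h)$. Further nonlinear terms, gain scheduling and better polytopic relaxations do not lift these limits. For the plants of Theorem 4, one redundant variable per input removes them locally.

The static entropy bound is not shown to be sharp in $m$. The results place the best value of $h\tau$, as $h\to0$, between $m$ and $6m(m+1)$, and closing this gap remains open.
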